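# On the Braess Paradox in Large Decentralized Parallel Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rose, Perlaza and Debbah observed by simulation that two selfish links sharing two Rayleigh fading channels do better on average when each must select one channel (CS game) than when each may split its power (PA game). We ask how much power a large network needs for this Braess paradox to occur. We consider $K$ links and $S$ channels with i.i.d. Rayleigh gains, at a fixed load $\beta=K/S$, as $S\to\infty$. With high probability, every Nash equilibrium (NE) of the PA game has sum spectral efficiency $(1+o(1))\frac{\beta\rho}{1+\beta\rho}S\ln K$, uniformly in the SNR $\rho$. For $\rho=K^{\theta}$, the paradox has a sharp threshold at $\theta=1/\beta$. Below it, and in particular at any fixed SNR, every PA equilibrium beats every channel selection. Above it, the CS game has pure NE, and we find their best and worst sum spectral efficiencies to first order. The best one beats every PA equilibrium. So does the worst one, provided that $\beta$ is not an integer.

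*Keywords:* Interference Channel, Nash Equilibrium, Braess Paradox, Water-Filling, Random Games.

## I. Introduction

We study $K$ transmitter-receiver pairs that interfere on $S$ frequency bands. Each transmitter maximizes its own spectral efficiency, and interference is treated as noise. In the power allocation (PA) game, a transmitter may spread its power over all the bands. In the channel selection (CS) game, it must pick one. For $K=S=2$ and Rayleigh fading, Rose, Perlaza and Debbah [1] described the Nash equilibria (NE) of both games. Their simulations show that, on average, the best and worst CS equilibria outperform their PA counterparts. Removing actions improves the outcome, as in the paradox of Braess [2]. Our question is at which signal-to-noise ratios (SNR) this conclusion holds in a large network.

The paradox has been exhibited for particular gains in the interference channel [3]. In the parallel multiple access channel, it has been proved for two users and two channels, and supported numerically for larger fully loaded networks [4]. That analysis uses a potential function, which is not available here. Such findings have served as an argument for single-channel protocols in large networks [5]. To our knowledge, the two games have not been compared analytically in a large interference channel.

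Each game presents its own difficulty. For the PA game, the standard uniqueness conditions require weak interference [6], whereas our cross gains are as strong as the direct gains. We must therefore control all equilibria at once. The closest performance results concern a single channel on which each link is either silent or uses one fixed power. There, the optimal throughput is asymptotic to $\ln K$ [7], and at most about $(\ln K)/\lambda$ links can sustain a rate $\lambda$ [8]. These results do not cover the unequal powers produced by water-filling. For the CS game, pure NE need not exist. Bistritz and Leshem [5] showed that, for $K=S$ and strong enough interference, there are many pure NE, including poor ones.

Our contributions, for i.i.d. Rayleigh gains and a fixed load $\beta=K/S$, are the following.

- (i) We find the first-order spectral efficiency of every PA equilibrium, uniformly in the SNR. The main tool is a bound on $\sum_k \mathrm{SINR}_k/(1+\mathrm{SINR}_k)$ that holds for all power vectors simultaneously.
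- (ii) At SNR $K^{\theta}$ with $\theta>0$, we prove that the CS game has a pure NE with high probability if $\beta\ge1$ or $\theta>1$.
- (iii) In the same range, we find the first-order sum spectral efficiency of its best and worst pure NE.
- (iv) We deduce that the paradox appears at SNR $K^{S/K+o(1)}$. This holds for the best equilibrium at every load, and for the worst one at every non-integer load.

Sec. II gives the model and Sec. III the games. The PA and CS games are analysed in Sec. IV and Sec. V, and compared in Sec. VI. Sec. VII concludes.

## II. System Model

Fix $\beta>0$, let $K=\lceil\beta S\rceil$, and let $S\to\infty$. We write $L=\ln K$ and measure spectral efficiency in nats. A transmitter-receiver pair is also called a user.

The power gain from transmitter $j$ to receiver $k$ on channel $s$ is $g^s_{kj}$. As in [1], the channel coefficients are independent standard complex Gaussians, so the gains are independent exponentials of mean one. The noise has unit power. Each transmitter has power budget $\rho$, which is thus the SNR.

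If transmitter $k$ puts power $p_k^s$ on channel $s$, its signal to interference plus noise ratio (SINR) and its spectral efficiency are
$$
\gamma_k^s=\frac{g^s_{kk}p_k^s}{1+\sum_{j\ne k}g^s_{kj}p_j^s},\qquad u_k(\boldsymbol p)=\sum_{s=1}^S\ln(1+\gamma_k^s).
$$
The sum spectral efficiency is $R(\boldsymbol p)=\sum_k u_k(\boldsymbol p)$.

An event holds *with high probability* (w.h.p.) if its probability tends to one. Throughout, $K$ is taken large enough, and $c,C$ are positive constants that may depend on the fixed parameters. There are $O(K^3)$ gains, so by a union bound the event
$$
\mathcal E=\{K^{-4}\le g^s_{kj}\le 4L\ \text{ for all } k,j,s\}
$$
holds w.h.p.

## III. Normal-Form Game Formulation

Both games have the transmitters as players and the $u_k$ as utilities. In the PA game $\mathcal G^{(a)}$, an action is a vector $\boldsymbol p_k\in\mathbb R_+^S$ with $\sum_s p_k^s\le\rho$. In the CS game $\mathcal G^{(b)}$, an action puts the whole power $\rho$ on one channel.

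**Definition 1 (Pure NE).** An action profile is an NE if no player can raise its utility by changing only its own action.

All equilibria in this paper are pure.

In $\mathcal G^{(a)}$, every budget is exhausted at an NE. The optimality conditions give numbers $\nu_k>0$, the inverse water levels, such that
$$
\frac{g^s_{kk}}{1+\sum_{j=1}^K g^s_{kj}p_j^s}\le\nu_k,\quad\text{with equality if }p_k^s>0. \tag{1}
$$

In $\mathcal G^{(b)}$, a profile is a partition of the users into possibly empty *groups* $U_1,\dots,U_S$, one per channel. For $k\notin U$, let
$$
\Gamma_k^s(U)=\frac{\rho g^s_{kk}}{1+\rho\sum_{j\in U}g^s_{kj}}.
$$
A profile is an NE exactly when each user $k$ is on a channel maximizing $\Gamma_k^s(U_s\setminus\{k\})$. For $|U|=m$, conditioning on the cross gains gives
$$
\Pr\big(\Gamma_k^s(U)>t\big)=F_m(t):=e^{-t/\rho}(1+t)^{-m}. \tag{2}
$$

## IV. The Power Allocation Game

### A. Existence and Spectral Efficiency of the NE

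The action sets of $\mathcal G^{(a)}$ are compact and convex. Each utility is continuous, and concave in the player's own action. Hence an NE exists by [9, Theorem 1]. Our main result on this game is that all its equilibria perform alike.

**Theorem 2 (Spectral efficiency in the PA game).** *Fix $\beta,\varepsilon>0$. W.h.p., for every $\rho>0$ and every NE $\boldsymbol p$ of $\mathcal G^{(a)}$,*
$$
\frac1K\sum_{k=1}^K\Big|\frac{u_k(\boldsymbol p)}{u^*}-1\Big|\le\varepsilon,\qquad u^*=\frac{\rho\ln K}{1+\beta\rho}.
$$
*In particular, $R(\boldsymbol p)=(1+o(1))\frac{\beta\rho}{1+\beta\rho}\,S\ln K$, uniformly in $\rho$ and $\boldsymbol p$.*

The proof works with $y_k^s=\gamma_k^s/(1+\gamma_k^s)$, a quantity known from multiuser detection as an effective bandwidth [10]. We first bound $\sum_k y_k^s$ from above for arbitrary powers. We then show that an equilibrium nearly attains this bound, which forces $R$ to be close to $\sum_{k,s} y_k^s$.

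### B. A Bound for Arbitrary Powers

Let $f(T)=T/(1+T)$. For channel $s$, put
$$
T_s=\sum_k p_k^s,\qquad Y_s=\sum_k y_k^s,\qquad R_s=\sum_k\ln(1+\gamma_k^s).
$$

**Lemma 3.** *There are random variables $\Lambda_s\ge L$, depending only on the gains, with $\mathbb E\Lambda_s\le L+O(\ln L)$, such that the following holds on $\mathcal E$ for every $s$ and all nonnegative powers.*

1. *The deficit $D_s:=\Lambda_sf(T_s)+1-Y_s$ is nonnegative.*
2. *Fix $\delta\in(0,1/4)$. If $\gamma_k^s\le K^{10}$ for all $k$, then $R_s\le(1+2\delta)Y_s+C_\delta D_s+5\delta L$, where $C_\delta$ depends only on $\delta$.*

*Proof.* We drop the index $s$ and assume $T>0$, the case $T=0$ being trivial. Let $\eta=1/L$ and $\zeta=(1-\eta)/(1+\eta)$. The proof has four steps. The first is a union bound over sets of active links, in the spirit of [7].

*Step 1: an exponential moment.* Let $\mathcal Q$ be the set of integer powers of $1+\eta$ in $[K^{-10},K^{10}]$, so that $|\mathcal Q|=O(L^2)$. A *labelled set* is a set $U$ of users with a label $(t_k,q_k)\in\mathcal Q^2$ for each $k\in U$. For such a set, define
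$$
z_k=\frac{t_k}{1+t_k},\qquad b_{kj}=\zeta\,\frac{z_kt_k}{\min(z_k,z_j)}\,\frac{q_j}{q_k},
$$
$$
X(U)=(1-\eta)\sum_{k\in U}g_{kk}+\sum_{k\ne j}\big[\ln(1+b_{kj})-b_{kj}g_{kj}\big].
$$
Sums over $k\neq j$ run over ordered pairs in $U$. By independence, $\mathbb Ee^{X(U)}=\eta^{-|U|}$. Let
$$
W=\sum_U\Big(\frac{\eta}{K|\mathcal Q|^2}\Big)^{|U|}e^{X(U)},
$$
where the sum is over all labelled sets, including the empty one. Then $W\ge1$ and $\mathbb EW=(1+1/K)^K\le e$. The variable $\Lambda'=\ln(K|\mathcal Q|^2W/\eta)$ therefore satisfies $\Lambda'\ge L$, $\mathbb E\Lambda'\le L+O(\ln L)$, and
$$
X(U)\le\Lambda'|U|\quad\text{for every labelled set }U. \tag{3}
$$
Put $\Lambda''=\Lambda'/\zeta+1$ and $\Lambda=(1+\eta)\Lambda''$. Then $\Lambda\ge L$ and $\mathbb E\Lambda\le L+O(\ln L)$.

*Step 2: rounding and integration.* Given the powers, let $U=\{k:\gamma_k\ge K^{-2}\}$. On $\mathcal E$, each $k\in U$ satisfies $p_j\le4LK^6p_k$ for all $j$, so $p_k/T\ge K^{-8}$. Label $k\in U$ by rounding down in $\mathcal Q$: round $\min(\gamma_k,K^{10})$ to get $t_k$, and $p_k/T$ to get $q_k$. Let $Z=\sum_{k\in U}z_k$. Then
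$$
Z\le Y\le(1+\eta)Z+1/K. \tag{4}
$$
Since $\gamma_k\ge t_k$ and $p_j/p_k\ge q_j/((1+\eta)q_k)$, each $k\in U$ satisfies
$$
(1-\eta)z_kg_{kk}\ge\zeta\frac{z_kt_k}{p_k}+\sum_{j\in U\setminus\{k\}}\min(z_k,z_j)\,b_{kj}g_{kj}. \tag{5}
$$
Apply (3) to the labelled subset $\{k\in U:z_k>x\}$ and integrate over $x\in(0,1)$. Because $b_{kj}$ depends only on the labels of $k$ and $j$, the result is
$$
(1-\eta)\sum_{k\in U} z_kg_{kk}+\sum_{k\ne j}\min(z_k,z_j)\big[\ln(1+b_{kj})-b_{kj}g_{kj}\big]\le\Lambda'Z.
$$
Substituting (5) eliminates all the gains:
$$
\zeta\sum_{k\in U}\frac{z_kt_k}{p_k}+\sum_{k\ne j}\min(z_k,z_j)\ln(1+b_{kj})\le\Lambda'Z. \tag{6}
$$

*Step 3: pairing.* For $0<z<1$, define
$$
\psi(z)=\ln\Big(1+\frac z{\sqrt{1-z}}\Big)-z,\qquad \ell(z)=-\ln(1-z).
$$
The $i$th Taylor coefficient of $(1-z)^{-1/2}$ is at least $2^{-i}$. That of $(e^z-1)/z$ is $1/(i+1)!\le 2^{-i}$, with strict inequality for $i\ge2$. Hence $\psi>0$. Also $\psi(z)/\ell(z)\to1/2$ as $z\to1$. So there is $c_\delta>0$ with
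$$
\psi(z)/z\ge c_\delta\,\ell(z)\quad\text{for }\delta\le z<1. \tag{7}
$$
Let $M_{kj}=\max(z_k,z_j)$. The power ratios cancel in the product $b_{kj}b_{jk}$. Using $z_kt_k=z_k^2/(1-z_k)$, we get
$$
\sqrt{b_{kj}b_{jk}}=\frac{\zeta M_{kj}}{\sqrt{(1-z_k)(1-z_j)}}\ge\frac{\zeta M_{kj}}{\sqrt{1-M_{kj}}}.
$$
Now $(1+b)(1+b')\ge(1+\sqrt{bb'})^2$ and $\ln(1+\zeta x)\ge\zeta\ln(1+x)$. Therefore
$$
\ln(1+b_{kj})+\ln(1+b_{jk})\ge2\zeta\big(M_{kj}+\psi(M_{kj})\big).
$$
We also have $\sum_{k\ne j}z_kz_j\ge Z^2-Z$. By Cauchy-Schwarz, $\sum_k z_kt_k/p_k\ge\sum_k z_k^2/p_k\ge Z^2/T$. Inserting these three bounds in (6) gives
$$
\frac{Z^2}{f(T)}+\sum_{k\ne j}z_kz_j\frac{\psi(M_{kj})}{M_{kj}}\le\Lambda''Z. \tag{8}
$$
Thus $Z\le\Lambda''f(T)$. Together with (4), this yields $D\ge\Lambda''f(T)-Z\ge0$, which proves part 1.

*Step 4: the rates.* Suppose that all $\gamma_k\le K^{10}$. Let $H$ be the sum of $\ell(z_k)$ over the $k\in U$ with $z_k\ge\delta$. Since $\ell(z_k)=\ln(1+t_k)$ and $\ell(z)\le z/(1-z)$,
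$$
\sum_k\ln(1+\gamma_k)\le(1+\eta)\Big(\frac Y{1-\delta}+H\Big)+\frac1K. \tag{9}
$$
We bound $H$ in three cases.

- If $T<\delta$, then $H\le\sum_kg_{kk}p_k\le4\delta L$.
- If $T\ge\delta$ and $Z\ge2$, then (7) and (8) give $\delta c_\delta(Z-1)H\le ZD/f(T)$. Hence $H\le2D/(\delta c_\delta f(\delta))$.
- If $T\ge\delta$ and $Z<2$, then $H$ has at most $2/\delta$ terms, each at most $11L$. Moreover $D\ge Lf(\delta)-2\ge Lf(\delta)/2$. Hence $H\le44D/(\delta f(\delta))$.

In each case, (9) gives part 2. ∎

### C. Proof of Theorem 2

None of the high-probability events below depends on $\rho$ or on the equilibrium. Put
$$
\bar T=\frac{K\rho}S,\qquad a^*=\frac{\rho L}{1+\bar T},\qquad a_k=\rho\nu_k.
$$
Then $Ka^*=SLf(\bar T)$ and $a^*\le L/\beta$, and $a^*/u^*\to1$ uniformly in $\rho$. Multiplying (1) by $p_k^s$ and summing over $s$ gives
$$
a_k=\sum_sy_k^s\le u_k. \tag{10}
$$

*Step 1: the lower bound.* Call a pair $(k,s)$ *strong* if $g^s_{kk}\ge L-3\ln L$. This has probability $L^3/K$. W.h.p.:

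- every user belongs to $(1+o(1))SL^3/K$ strong pairs;
- every channel belongs to $(1+o(1))L^3$ strong pairs;
- for all $j$ and $s$, the sum of $g^s_{kj}$ over the $k$ with $(k,s)$ strong is at most $(1+o(1))L^3$.

Indeed, Chernoff bounds with relative deviation $L^{-1/2}$ give failure probabilities $e^{-cL^2}$, which survive a union bound. In the last item, the term $k=j$ is at most $4L$ on $\mathcal E$, and the other gains are independent of the set of strong pairs.

Write (1) as $g^s_{kk}/\nu_k\le1+\sum_jg^s_{kj}p_j^s$ and sum over the strong pairs:
$$
(1-o(1))\,L\,\frac{SL^3}K\sum_k\frac1{\nu_k}\le(1+o(1))\,L^3(S+K\rho).
$$
This is the first inequality below, and the second follows from it by Cauchy-Schwarz:
$$
\sum_k\frac{a^*}{a_k}\le(1+o(1))K,\qquad \sum_ka_k\ge(1-o(1))Ka^*. \tag{11}
$$

*Step 2: the deficits are small.* Fix $\rho_0>0$, and assume $\rho\ge\rho_0$ in this step and the next. Then $Ka^*=\Theta(SL)$. By Markov's inequality, $\sum_s(\Lambda_s-L)\le S\sqrt L$ w.h.p. Since $f$ is concave and $\sum_sT_s=S\bar T$,
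$$
\sum_ka_k+\sum_sD_s=\sum_s\big(\Lambda_sf(T_s)+1\big)\le(1+o(1))Ka^*.
$$
With (11) and $D_s\ge0$, this gives
$$
\sum_sD_s=o(SL),\qquad\sum_k\frac{(a_k-a^*)^2}{a_ka^*}=\sum_k\Big(\frac{a_k}{a^*}+\frac{a^*}{a_k}-2\Big)=o(K). \tag{12}
$$
A term of the last sum with $a_k\ge2a^*$ is at least $a_k/(4a^*)$. Hence
$$
\sum_{k:\,a_k\ge2a^*}a_k=o(KL). \tag{13}
$$

*Step 3: no SINR exceeds $K^{10}$.* Fix $j$ and $s$. The ratios $\xi_k=g^s_{kk}/g^s_{kj}$, for $k\ne j$, are independent with density $(1+x)^{-2}$. The sum of those that lie in $[K^{1/4},K^{1/2}]$ has mean $(1/4+o(1))KL$. By Hoeffding's inequality, it is at least $KL/5$ except with probability $e^{-cL^2}$. So w.h.p. this holds for all $j$ and $s$.

Suppose that $\gamma_j^s>K^{10}$. On $\mathcal E$, this implies $1\le4LK^{-10}\rho$ and $\sum_{i\ne j}p_i^s\le4LK^{-6}\rho$. For each $k\ne j$, we then have
$$
1+\sum_ig^s_{ki}p_i^s\le\big(g^s_{kj}+4LK^{-10}+16L^2K^{-6}\big)\rho\le2g^s_{kj}\rho.
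$$
By (1), $a_k\ge\xi_k/2$. As $K^{1/4}/2\ge2a^*$, the sum in (13) is at least $KL/10$, a contradiction.

*Step 4: conclusion.* For $\rho\ge\rho_0$, part 2 of Lemma 3 now applies to every channel. Summing it and using Step 2,
$$
R\le(1+2\delta+o(1))Ka^*+5\delta SL.
$$
Since $\delta$ is arbitrary, $R\le(1+o(1))Ka^*$.

For $\rho<\rho_0$, use $R\le\rho\sum_k\max_sg^s_{kk}$. These maxima are independent, with mean $L+O(1)$ and bounded variance. So w.h.p. $R\le(1+o(1))K\rho L\le(1+\beta\rho_0+o(1))Ka^*$.

Since $\rho_0$ is arbitrary, $R\le(1+o(1))Ka^*$ uniformly in $\rho>0$. By (10) and (11), it follows that $\sum_k(u_k-a_k)=o(Ka^*)$, and that the second estimate in (12) holds for all $\rho$. That estimate and Cauchy-Schwarz give $\sum_k|a_k-a^*|=o(Ka^*)$. Hence $\sum_k|u_k-a^*|=o(Ka^*)$. ∎

## V. Channel Selection Game

In this section, $\rho=K^{\theta+o(1)}$ is a deterministic sequence, with $0<\theta<\infty$ fixed. Put
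$$
n=\lfloor\beta\rfloor,\qquad w_0=\theta,\qquad w_m=\min(\theta,1/m)\ \text{ for }m\ge1.
$$
If $n\theta\le1$, define $r_-=r_+=\beta\theta$. If $n\theta>1$, define
$$
r_\pm=\frac{(\beta-n)(n+1)}n+n(n+1-\beta)\,v_\pm, \tag{14}
$$
where
$$
v_+=w_{n-1},\qquad v_-=\begin{cases}\max(1,\theta-1),&n=1,\\ 1/n,&n\ge2.\end{cases}
$$
In this second case, $1/n\le v_-<v_+$, and so $\beta/n\le r_-<r_+$.

### A. Existence of the NE

With more than two users, an NE need not exist. For example, take three users, two channels and equal direct gains, and let each user be disturbed only by the next one in cyclic order. Some user then always shares a channel with its interferer, and gains by moving.

**Theorem 4 (Existence of NE in the CS game).** *If $\beta\ge1$ or $\theta>1$, then $\mathcal G^{(b)}$ has an NE w.h.p. If $n\theta>1$, then for each fixed $r\in[r_-,r_+]$ and $\varepsilon>0$, w.h.p. it has an NE with $|R/(S\ln K)-r|\le\varepsilon$.*

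We use two published results.

**(T) Talagrand's inequality** [11, Theorem 7.7.1]. Let $Q$ be a function of independent coordinates that changes by at most $1$ when one coordinate is changed. Suppose that whenever $Q\ge q$, some $mq$ coordinates certify this. Then $\Pr(Q\le q-\lambda\sqrt{mq})\Pr(Q\ge q)\le e^{-\lambda^2/4}$ for all $\lambda>0$.

**(S) The spread theorem** [12, Theorem 1.6]. Let $\mathcal H$ be a family of $b$-subsets of a set $\Omega$. Suppose that, for every $i$, each $i$-subset of $\Omega$ lies in at most a fraction $\sigma^{-i}$ of the members of $\mathcal H$. Then, for a universal constant $C$, a uniformly random subset of $\Omega$ of size $C\sigma^{-1}|\Omega|\ln b$ contains a member of $\mathcal H$ with probability tending to one as $b\to\infty$.

The next lemma is a variant of the hypergraph matching theorem of [13] that allows dependence within each family. The replacement argument in its proof follows McDiarmid [14].

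**Lemma 5.** *Fix $m\ge1$. Let $|B|=mb$ with $b\to\infty$, and let $d$ satisfy $d/\ln b\to\infty$ and $d^2=o(b)$. Let $\mathcal F_1,\dots,\mathcal F_b$ be i.i.d. random families of $m$-subsets of $B$, with a law invariant under permutations of $B$. Suppose that $\mathcal F_1$ has $d$ pairwise disjoint members with probability $1-o(1/b)$. Then w.h.p. $B$ has a partition $(U_1,\dots,U_b)$ with $U_s\in\mathcal F_s$ for every $s$.*

*Proof.* Fix a family $\mathcal A$ containing a fraction $\alpha$ of all $m$-subsets of $B$. When $\mathcal F_s$ has $d$ disjoint members, choose an ordered $d$-tuple of disjoint members uniformly at random. By invariance, this tuple is uniform among all $d$-tuples of disjoint $m$-subsets of $B$.

We claim that it contains a member of $\mathcal A$ with probability at least $1-e^{-d\alpha/2}$. A uniform $m$-set meets a given set of at most $md$ points with probability at most $\omega=md/b$.

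- If $\alpha\ge2\omega$, each entry of the tuple lies in $\mathcal A$ with probability at least $\alpha-\omega\ge\alpha/2$, given the previous entries.
- If $\alpha<2\omega$, then $d\alpha=o(1)$. Two given entries both lie in $\mathcal A$ with probability at most $\alpha^2/(1-\omega)$. Bonferroni's inequality gives the lower bound $d\alpha-d^2\alpha^2\ge d\alpha/2$.

The claim follows in both cases.

Let $\mathcal F'_s$ contain each $m$-set independently with probability $1-\exp\big(-d/(2\binom{mb}m)\big)$. It meets $\mathcal A$ with probability exactly $1-e^{-d\alpha/2}$. Given all the other families, the desired partition exists exactly when the $s$th family meets a certain $\mathcal A$. So replacing $\mathcal F'_s$ by $\mathcal F_s$ lowers the probability of success by at most $o(1/b)$. It thus suffices to treat independent families $\mathcal F'_1,\dots,\mathcal F'_b$.

Let $\Omega$ be the set of pairs $(s,U)$ with $U$ an $m$-subset of $B$, and let $\mathcal H$ be the family of ordered partitions into $m$-sets. The fraction of partitions containing $i$ given pairs is either zero or
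$$
\frac{(m!)^i(mb-mi)!}{(mb)!}\le\Big(\frac{m!\,e^m}{(mb)^m}\Big)^i\le\Big(e^m\Big/\binom{mb}m\Big)^i.
$$
By (S), a uniform set of $Ce^mb\ln b$ pairs contains a partition w.h.p. The families $\mathcal F'_s$ supply $(1/2+o(1))bd$ pairs w.h.p., and these are uniform given their number. As $d/\ln b\to\infty$, this is enough. ∎

*Proof of Theorem 4 for $\beta<1$ and $\theta>1$.* Let the users choose in turn, each taking the free channel with the largest direct gain. Let $M$ be the gain obtained by user $k$. Given the earlier choices, $M$ is a maximum of at least $cS$ independent exponentials, so $\mathbb Ee^{-M}=O(1/S)$.

A channel that was free at the turn of $k$ is no better for $k$ than its own. By (2), a given channel taken earlier is better with probability
$$
\mathbb E\frac{e^{-M}}{1+\rho M}\le\Pr(M<1)+\frac{\mathbb Ee^{-M}}\rho=O\Big(\frac1{S\rho}\Big).
$$
The expected number of profitable deviations is therefore $O(K/\rho)=o(1)$. ∎

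*Proof of Theorem 4 for $\beta\ge1$.* We build a profile in which every user has SINR at least some level $\tau$, and no deviation gives more than $\tau$.

*Step 1: good groups.* Let $\kappa>0$ be a small constant, and define $\tau$ by
$$
F_n(\tau)=\kappa L/K.
$$
By (2), $\tau\le\min(\rho L,K^{1/n})$. For fixed $0<w<w_n$, we have $F_n(K^w)=K^{-nw+o(1)}$, so $\tau>K^w$. Thus $\tau=K^{w_n+o(1)}$.

Reserve $S_n=(n+1)S-K$ channels for groups of size $n$, and $S_{n+1}=K-nS$ channels for groups of size $n+1$. Split the users into fixed blocks $B_m$ of size $mS_m$, for $m\in\{n,n+1\}$. We have $S_n=\Theta(S)$. Also $S_{n+1}=\Theta(S)$, unless $\beta$ is an integer, in which case that block is empty and is ignored.

If $n\theta>1$, fix $v\in(v_-,v_+)$. For each $m$, choose a target $t\ge\tau$ and an interval $J$ as follows.

| Case | $t$ | $J$ |
|---|---|---|
| $m=n+1$ | $\tau$ | $[t/\rho+n,\infty)$ |
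| $m=n$, $n\theta\le1$ | $\tau$ | $[t/\rho+n,\infty)$ |
| $m=n\ge2$, $n\theta>1$ | $K^v$ | $[t/\rho+n,\infty)$ |
| $m=n=1$, $\theta>1$ | $K^v$ | $[t/\rho,\,2t/\rho]$ |

Call an $m$-set $U\subseteq B_m$ *good* for a channel $s$ reserved for size $m$ if:

- **(G1)** $g^s_{kk}\in J$ for all $k\in U$, and $g^s_{kj}\in[1/(2t),1/t]$ for all distinct $k,j\in U$;
- **(G2)** $\Gamma_k^s(U)\le\tau$ for every user $k\notin U$.

By (G1), every member of a good set has SINR at least $t$. By (G2), a profile whose groups are all good is then an NE.

If $n\theta>1$, the members' SINRs are also at most $8Lt$ on $\mathcal E$. For such a profile, $R/(SL)$ therefore tends to (14) with $v$ in place of $v_\pm$. A suitable $v$ brings this limit within $\varepsilon/2$ of $r$.

The families of good sets are independent across channels, and their law is invariant under permutations of $B_m$. By Lemma 5, it remains to show that one channel has $\lceil L^{3/2}\rceil$ disjoint good sets with probability $1-o(1/K)$. We drop the index $s$.

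*Step 2: the direct gains.* Let $x\sim1/(2t)$ be the probability that a gain lies in $[1/(2t),1/t]$. Call $k\in B_m$ *eligible* if $g_{kk}\in J$, and let $\bar N$ be the expected number of eligible users. When $t=\tau$, eligibility has probability $e^{-n}(1+\tau)^n\kappa L/K$. In the four cases of the table, $\bar Nx^{m-1}$ is respectively
$$
\Theta(L),\qquad\Theta(\tau L),\qquad\Theta\big(K^{1-(n-1)v}\big),\qquad K^{1+v-\theta+o(1)}.
$$
The last three exceed $K^{c_0}$ for some $c_0>0$ independent of $\kappa$. Choose $\kappa$ so that $5\kappa<c_0$ and $10n\kappa<w_n$.

In all cases $\bar N\ge K^c$. By a Chernoff bound, there are at least $\bar N/2$ eligible users with probability $1-o(1/K)$. We can then select $N\to\infty$ of them so that $A:=Nx^{m-1}$ satisfies
$$
A=\Theta(L)\ \text{ if }m=n+1,\qquad A=\Theta(K^{5\kappa})\ \text{ if }m=n.
$$

Let $\pi_m(g)=\Pr(\Gamma_k(U)>\tau\mid g_{kk}=g)$ for $|U|=m$. This event forces each of the $m$ cross gains below $g/\tau$. Hence
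$$
\pi_n(g)\le g/\tau,\qquad\pi_{n+1}(g)\le\pi_n(g)\,g/\tau.
$$
Also $\mathbb E\pi_n(g_{kk})=\kappa L/K$. With probability $1-o(1/K)$, all direct gains are at most $4L$ and $\sum_k\pi_n(g_{kk})\le2\kappa L$. The second assertion is a Chernoff bound for the variables $\pi_n(g_{kk})\mathbf 1\{g_{kk}\le4L\}$, which lie in $[0,4L/\tau]$.

Condition from now on on direct gains with all these properties. Then (G2) has probability $\prod_{k\notin U}(1-\pi_m(g_{kk}))$. This is at least $K^{-4\kappa}$ if $m=n$, and at least $1/2$ if $m=n+1$.

*Step 3: the cross gains.* Whether $U$ is good now depends only on the independent columns $(g_{kj})_{k\ne j}$ with $j\in U$. Conditions (G1) and (G2) involve different receivers, so they are independent. The number of good subsets of the $N$ selected users therefore has mean
$$
\mu\ge\binom Nm x^{m(m-1)}\min_U\Pr(\mathrm{G2})\ge cA^m\min_U\Pr(\mathrm{G2})\ge cL^2.
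$$
Among these subsets, the expected number of ordered pairs of distinct intersecting good sets is
$$
\Delta\le C\sum_{i=1}^{m-1}N^{2m-i}x^{2m(m-1)-i(i-1)}=C\sum_{i=1}^{m-1}A^{2m-i}x^{i(m-i)}=O(A^{2m}/\tau)=o(1).
$$
Disjoint sets are good independently, so the variance of the count is at most $\mu+\Delta$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ there are at least $\mu/2$ such good sets, and no two of them intersect.

Let $Q$ be the largest number of pairwise disjoint good sets. We have shown that $\Pr(Q\ge q)\ge1/2$ for an integer $q\ge cL^2$. Changing one column changes $Q$ by at most one, and $Q\ge q$ is certified by $mq$ columns. By (T),
$$
\Pr(Q\le q/2)\le2e^{-q/(16m)}=o(1/K).
$$
Since $q/2\ge\lceil L^{3/2}\rceil$, the proof is complete. ∎

### B. Spectral Efficiency of the NE

We now show that no equilibrium falls outside the range $[r_-,r_+]$.

**Theorem 6 (Spectral efficiency in the CS game).** *Fix $\beta,\theta,\varepsilon>0$. W.h.p., every NE of $\mathcal G^{(b)}$ satisfies*
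$$
r_--\varepsilon\le\frac R{S\ln K}\le r_++\varepsilon,
$$
*and gives all but $\varepsilon K$ users a utility of at least $(w_n-\varepsilon)\ln K$.*

*Proof.* On $\mathcal E$, in any profile,
$$
u_k\le\ln(1+4L\rho)=(\theta+o(1))L. \tag{15}
$$
We first show that three further properties hold w.h.p.

**(A)** *Fix $m\le n$ and $\delta\in(0,w_n)$. In every profile where at least $\delta S$ channels carry at most $m$ users, fewer than $\delta K$ users have $\max_s\Gamma_k^s(U_s\setminus\{k\})\le K^{w_m-\delta}$.*

Fix the profile. By (2), a given user satisfies this inequality with probability at most $\exp(-\delta SF_m(K^{w_m-\delta}))\le\exp(-K^c)$. These events are independent across users. A union bound over profiles and sets of users gives $S^K2^K\exp(-\delta K^{1+c})=o(1)$. Since (A) holds for every fixed $\delta$, it also holds for some sequence $\delta\to0$, which we use from now on.

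**(B)** *In every profile, let $m_k$ be the size of the group of $k$. For every union $V$ of groups, $\sum_{k\in V}(m_k-1)u_k\le|V|L+o(KL)$.*

Fix $V$ and the channels of its members. The variables $(m_k-1)u_k$ are independent, and by (2) each is stochastically dominated by a unit exponential. Thus $\mathbb E\exp\big((1-1/L)(m_k-1)u_k\big)\le L$. By Markov's inequality, the event
$$
(1-1/L)\sum_{k\in V}(m_k-1)u_k>|V|\ln S+K\ln L+K
$$
has probability at most $S^{-|V|}e^{-K}$. Summing over the channels of the members, and then over $V$, gives $(2/e)^K=o(1)$.

**(C)** *All but $o(K)$ users have $\min_sg^s_{kk}\ge1/(KL)$.*

Each user fails this with probability $O(1/L)$, and Markov's inequality applies.

The rest is deterministic. Take any sequence of realizations satisfying $\mathcal E$ and (A)–(C), with an NE for each. By passing to subsequences, we may assume that the fraction of channels carrying exactly $m$ users converges to some $x_m$, for each $m$.

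Let $m_0$ be the least $m$ with $x_m>0$. Since $\beta<n+1$, it exists and $m_0\le n$. By (A) and the equilibrium condition,
$$
u_k\ge(w_{m_0}-o(1))L\quad\text{for all but }o(K)\text{ users}. \tag{16}
$$
As $w_{m_0}\ge w_n$, this proves the statement on individual utilities. If $n\theta\le1$, then $w_n=\theta$, and (15) and (16) give $R/(SL)\to\beta\theta$.

Now let $n\theta>1$, so that $w_n=1/n$. For $m\ge1$, let $V_m$ be the set of users in groups of size greater than $m$. By (B) and (16),
$$
|V_m|\,(w_{m_0}-1/m)\le o(K).
$$
Hence $|V_{n+1}|=o(K)$. If $m_0<n$, then $w_{m_0}>1/n$, and so $|V_n|=o(K)$ as well. This would give $K\le(n-x_{m_0}+o(1))S$, contradicting $K\ge nS$. Thus $m_0=n$.

It follows that all but $o(K)$ users are in groups of size $n$ or $n+1$. By (15), the others contribute $o(SL)$ to $R$. Counting channels and users gives $x_n=n+1-\beta$ and $x_{n+1}=\beta-n$.

By (B) and (16), the groups of size $n+1$ contribute $\big((n+1)x_{n+1}/n+o(1)\big)SL$, which is the first term of (14).

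For users in groups of size $n$, the average utility is at most $(v_++o(1))L$. This follows from (15), together with (B) when $n\ge2$. The average is at least $(1/n-o(1))L$ by (16). When $n=1$, these users see no interference, so (C) also gives the lower bound $(\theta-1-o(1))L$. The average thus lies between $(v_--o(1))L$ and $(v_++o(1))L$, which gives the second term of (14). ∎

## VI. Comparison of the Two Games

We can now answer the question of Sec. I.

**Theorem 7 (Threshold for the Braess paradox).** *Fix $\beta>0$ and $0\le\theta<\infty$, and let $\rho=K^{\theta+o(1)}$ be bounded away from zero. Let $\boldsymbol p$ range over the NE of $\mathcal G^{(a)}$.*

1. *If $\theta<1/\beta$, then w.h.p. $R(\boldsymbol q)\le(\beta\theta+o(1))R(\boldsymbol p)$ for every $\boldsymbol p$ and every action profile $\boldsymbol q$ of $\mathcal G^{(b)}$. For constant $\rho$, the ratio is $O(\ln\ln K/\ln K)$.*
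2. *If $\theta>1/\beta$, then $\mathcal G^{(b)}$ has an NE w.h.p. The largest and smallest values of $R(\boldsymbol q)/R(\boldsymbol p)$, over all $\boldsymbol p$ and all NE $\boldsymbol q$ of $\mathcal G^{(b)}$, converge in probability to $r_+>1$ and $r_-\ge1$. We have $r_-=1$ exactly when $\beta\in\{2,3,\dots\}$, or $\beta=1$ and $\theta\le2$.*
3. *If $\theta>1/\beta$ and $\beta$ is not an integer, then w.h.p., for every such pair of equilibria, all but $o(K)$ users have $u_k(\boldsymbol q)>u_k(\boldsymbol p)$.*

*Proof.* Part 1 follows from Theorem 2 and the bound $R(\boldsymbol q)\le K\ln(1+4L\rho)$, which holds on $\mathcal E$.

If $\theta>1/\beta$, then $\beta\ge1$ or $\theta>1$, so Theorem 4 applies. Also $\rho\to\infty$, so Theorem 2 gives $R(\boldsymbol p)=(1+o(1))SL$. The two limits then follow from Theorems 4 and 6.

If $n\theta\le1$, then $\beta$ is not an integer and $r_\pm=\beta\theta>1$. If $n\theta>1$, then $r_+>r_-\ge\beta/n\ge1$, and $r_-=1$ exactly when $\beta=n$ and $v_-=1/n$. This proves part 2.

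For part 3, all but $o(K)$ users have $u_k(\boldsymbol p)=(1/\beta+o(1))L$ by Theorem 2, and $u_k(\boldsymbol q)\ge(w_n-o(1))L$ by Theorem 6. Under the hypotheses, $w_n>1/\beta$. ∎

The table evaluates $[r_-,r_+]$, the limiting range of the ratio of CS to PA sum spectral efficiency at equilibrium. Values above one indicate the paradox.

| Load $\beta$ | Threshold SNR | $\theta=1/2$ | $\theta=3/2$ | $\theta=3$ |
|---|---|---|---|---|
| $1/2$ | $K^2$ | $0.25$ (if an NE exists) | $0.75$ | $1.5$ |
| $1$ | $K$ | $0.5$ | $[1,\,1.5]$ | $[2,\,3]$ |
| $3/2$ | $K^{2/3}$ | $0.75$ | $[1.5,\,1.75]$ | $[2,\,2.5]$ |
| $2$ | $K^{1/2}$ | $1$ | $[1,\,2]$ | $[1,\,2]$ |
| $5/2$ | $K^{2/5}$ | $1.25$ | $[1.25,\,1.75]$ | $[1.25,\,1.75]$ |

The threshold has a simple reading. Once the SNR is large, water-filling earns the multiuser diversity gain $\ln K$ on each channel, and more power adds nothing to first order. Channel selection earns $\ln\rho$ per user until interference becomes the limit. The totals $S\ln K$ and $K\ln\rho$ meet at $\rho=K^{S/K}$.

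## VII. Conclusions

We compared the two games of [1] in a large i.i.d. Rayleigh network with fixed load. All PA equilibria have the same first-order spectral efficiency, at every SNR. At fixed SNR, they beat every channel selection by an unbounded factor, so the ordering observed for two links is reversed. For polynomially growing SNR, the Braess paradox returns once the SNR exponent exceeds $S/K$. At non-integer loads, it then holds for every pair of pure equilibria and for almost every user.

The results are first-order limits and come with no rate of convergence. They do not decide the sign of the comparison when the limiting ratio is one. This happens at $\theta=1/\beta$, and for the worst CS equilibrium in the integer-load cases listed in Theorem 7. We have also not settled whether CS equilibria exist when $\beta<1$ and $\theta\le1$, a range in which every channel selection already loses to water-filling.
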